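# The Price of Replicability in Constrained Bandits with Random Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bollini et al. (2026) showed that replicability is almost free in stochastic constrained multi-armed bandits (MABs): regret and violation remain $\widetilde O(\sqrt T)$. We show that this guarantee cannot be extended from fixed thresholds to random budgets whose distribution changes over time. Rewards and costs remain i.i.d., and non-replicable algorithms still attain $\widetilde O(\sqrt T)$. For $\rho$-replicable algorithms with $K\ge 33$ actions and one constraint, the minimax rate over long horizons is $\Theta((KT/\rho)^{2/3})$. With $m$ constraints, the best exponent of $T$ in any bound polynomial in $K$ and $m$ is exactly $3/4$. The corresponding lower bound, $\widetilde\Omega(T^{3/4}/\sqrt\rho)$, uses only $O(\log T)$ actions and constraints. Both lower bounds hold even if all rewards and costs are known.

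## 1 Introduction

A learning algorithm is *replicable* if two executions that share their internal randomness, but see independent data, take the same decisions with high probability (Impagliazzo et al., 2022). In stochastic MABs, this requirement leaves the $\sqrt T$ growth of the regret intact (Esfandiari et al., 2023; Komiyama et al., 2024).

Bollini et al. (2026) reached the same conclusion for *constrained* MABs, where expected costs must stay below fixed, known thresholds. Their motivating examples include auctions and wireless communication. In such applications the available resource often fluctuates. A bidder's budget may be funded by sales, and a transmitter may run on harvested energy. The amount that arrives is random, its distribution drifts, and whatever is not spent carries over.

Standard pacing methods absorb such fluctuations at no cost in terms of $T$. They do so by reacting to the realized budgets, which differ between executions. This raises the following question:

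> *Is replicability still almost free when budgets fluctuate?*

The answer is no, and we determine the polynomial price.

### 1.1 Original Contributions

We keep the rewards and costs of Bollini et al. and replace their thresholds with independent budgets from arbitrary distributions. In each round, the benchmark is the best strategy that is safe for that round's expected budget. The table gives our bounds on the larger of regret and violation, for a constant Slater margin.

| Algorithms | Upper bound | Lower bound |
|---|---|---|
| Non-replicable | $\widetilde O(\sqrt{(K+m)T})$ | |
| Replicable, $m=1$ | $O((KT/\rho)^{2/3})$ | $\Omega((KT/\rho)^{2/3})$ for $33\le K\le(\rho^2T)^{1/8}$ |
| Replicable, any $m$ | $O(\sqrt{m/\rho}\,T^{3/4}+m^{1/3}(KT/\rho)^{2/3})$ | $\Omega\big(T^{3/4}/(\sqrt\rho\log^2T)\big)$ for $K,m\ge\log_2T$ |

The main obstacle to a lower bound is that fluctuations can help the learner. By saving when budget is plentiful and spending when it is scarce, it can beat the benchmark by a linear amount. We rule this out by making the optimal dual prices supermartingales. The learner must then track the prices, and every accurate tracking decision risks separating two executions.

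With one constraint, this argument reaches $T^{3/4}$ only with polynomially many actions. We then construct a linear program of logarithmic size with the same effect. Its dual prices are all concave functions of one parameter, so the learner cannot profit by shifting its auxiliary constraints over time either.

These results limit the scope of the guarantees of Bollini et al. and do not contradict them. Our bounds are in expectation, and we do not optimize their dependence on $m$ or on the margin. For fixed $K\ge33$ and fixed $m\ge2$, they place the exponent in $[2/3,3/4]$ without determining it.

### 1.2 Related Works

The closest work is that of Bollini et al. (2026). For unconstrained stochastic MABs, Deb and Banerjee (2026) sharpen the dependence of replicable regret on $K$. Ahmadi et al. (2024) introduce replicability under time-varying distributions, which is the notion used here. They obtain sublinear regret by grouping rounds and rounding, and prove an $\Omega(\sqrt{T\log n}/\rho)$ lower bound for $n$ experts. None of these works gives a lower bound that grows faster than $\sqrt T$.

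Without replicability, replenished resources are studied by Kumar and Kleinberg (2022) and Chiefari et al. (2026). Our benchmark is the dynamic spending-plan benchmark of Stradi et al. (2025), except that the plan is seen only through samples.

We use several known ideas. The warm-up follows queue-based and dual pacing (Neely, 2010; Liu et al., 2021; Balseiro et al., 2023). The rounding scheme is due to Kindler et al. (2008), and Hopkins et al. (2024) use such schemes for replicability. The dyadic counter comes from differential privacy (Dwork et al., 2010; Chan et al., 2011). Lemma 4.5 adapts the coin argument of Impagliazzo et al. (2022) and its sequential version by Banihashem et al. (2026). The role of martingale prices in saving decisions goes back to Hall (1978). Our small linear program uses the folding idea of Ben-Tal and Nemirovski (2001), in the sawtooth form of Yarotsky (2017).

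## 2 Preliminaries

### 2.1 Constrained MABs with Random Budgets

There are $K\ge2$ actions, $m\ge1$ constraints and $T$ rounds. In round $t$, the learner chooses a strategy $x_t$ in the simplex $\Delta_K$ and draws $a_t\sim x_t$. It observes a reward and $m$ costs in $[0,1]$, drawn independently from fixed distributions. For action $a$, their unknown means are $r(a)$ and $g(a)\in[0,1]^m$. Let $G$ be the matrix with columns $g(a)$. We call $(r,G)$ the *model*.

At the end of the round, the learner observes a *budget* $b_t\in[0,1]^m$. Budgets are independent across rounds and independent of rewards and costs. Their distributions are arbitrary, unknown, and fixed in advance as part of the instance. We write $\alpha_t=\mathbb E\,b_t$ and use the following form of Slater's condition.

**Assumption 2.1.** There is a known *idle* action with zero reward and zero costs. Moreover, $\alpha_{t,i}\ge\lambda$ for all $t$ and $i$, where $\lambda\in(0,1/4]$ is known.

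Let $v(\alpha)=\max\{r^\top x: x\in\Delta_K,\ Gx\le\alpha\}$. The regret and the violation are
$$R_T=\sum_{t=1}^T\big(v(\alpha_t)-r^\top x_t\big),\qquad V_T=\max_{i\in[m]}\ \max_{0\le t\le T}\ \sum_{\tau\le t}(Gx_\tau-\alpha_\tau)_i .$$
For constant budgets, $R_T$ is the regret of Bollini et al., and $V_T$ is at most their positive violation. The *loss* of an algorithm is the supremum of $\max\{\mathbb ER_T,\mathbb EV_T\}$ over instances. Always idling has loss at most $T$.

For a *price* $\mu\in\mathbb R^m_{\ge0}$, define
$$\psi(\mu)=\max_a\{r(a)-\mu^\top g(a)\},\qquad \gamma_\mu(a)=\psi(\mu)-r(a)+\mu^\top g(a)\ge0 .$$
We call $\gamma_\mu(a)$ the *gap* of action $a$. Weak duality gives
$$v(\alpha)\le\psi(\mu)+\mu^\top\alpha. \tag{1}$$
The price $\mu$ is *optimal for* $\alpha$ if equality holds. Throughout, $Q^-=\max\{-Q,0\}$ coordinatewise, ties are broken by a fixed rule, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

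### 2.2 Replicability in Learning

**Definition 2.2.** An algorithm is *$\rho$-replicable* if, on every instance, two executions with the same seed and independent rewards, costs and budgets play the same sequence $(x_1,\dots,x_T)$ with probability at least $1-\rho$. The seed contains all internal randomness, including the draws of actions.

Let $\mathcal M_\rho(K,m,T)$ be the infimum of the loss over $\rho$-replicable algorithms. It is nondecreasing in $K$ and $m$, since an instance can be padded with idle actions and vacuous constraints.

Our replicable algorithms use one rounding primitive, whose short proof is recalled in Appendix A.

**Lemma 2.3 (after Kindler et al., 2008).** For every $d$ and $w>0$, there is a random map $\mathrm{Round}_w:\mathbb R^d\to\mathbb R^d$ with the following properties.

1. For every $y$, $\|\mathrm{Round}_w(y)-y\|_\infty\le w$ and $\mathbb E\,\mathrm{Round}_w(y)=y$.
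2. Let $y$ be a sum of $n$ independent vectors in $[0,1]^d$ and let $y'$ be an independent copy, both independent of the map. Then $\mathbb P(\mathrm{Round}_w(y)\ne\mathrm{Round}_w(y'))\le3\sqrt{dn}/w$.

Each call below uses a fresh map drawn from the seed.

## 3 Warm-Up: Learning Without Replicability

This section introduces the template shared by our algorithms. It also shows that random budgets alone do not change the $\sqrt T$ rate.

### 3.1 Spending with a Delay

Fix $L\le T$ and divide time into $H=\lfloor T/L\rfloor$ epochs $E_1,\dots,E_H$ of length $L$, followed by a remainder. The learner idles during $E_1$. At the end of $E_h$, it selects a strategy $x_h^\circ$ and an *allowance* $c_h\in[0,1]^m$. It plays $x_h^\circ$ for the next $L$ rounds, or until the horizon ends. Define
$$S_h=\sum_{t\in E_h}\alpha_t,\qquad Q_h=\sum_{j\le h}(S_j-Lc_j),\qquad Q_0=0.$$
If $Gx_h^\circ\le c_h$ for all $h$, then
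$$R_T\le2L+\sum_{h=1}^H\Big(\sum_{t\in E_h}v(\alpha_t)-Lr^\top x^\circ_h\Big),\qquad V_T\le\max_h\|Q_h^-\|_\infty. \tag{2}$$
The term $2L$ covers the remainder and the unplayed part of $x_H^\circ$. The second bound holds because the budgets of $E_1,\dots,E_h$ arrive before $x_h^\circ$ is played.

### 3.2 Algorithm

**Algorithm 1 (Quadratic pacing).** The parameters are $L$ and $\sigma>0$. Set $\widehat Q_0=0$. At the end of epoch $h$:

1. Receive an estimate $\widehat S_h$ of $S_h$ and a model $(r_h,G_h)$.
2. Choose $x_h^\circ\in\Delta_K$ maximizing $Lr_h^\top x-\frac1{2\sigma}\|(\widehat Q_{h-1}+\widehat S_h-LG_hx)^-\|_2^2$.
3. Set $c_h=G_hx_h^\circ$ and $\widehat Q_h=\widehat Q_{h-1}+\widehat S_h-Lc_h$.

The penalty is charged to the deficit *after* spending. As a result, the next bound depends on the estimation errors and not on how much the expected budgets move.

**Lemma 3.1.** Suppose that every model $(r_h,G_h)$ has entries in $[0,1]$ and gives the idle action zero costs, and let $v_h$ be its value function. Suppose that $\eta_h=\widehat S_h-S_h$ has mean zero given the history through the choice of $x_{h-1}^\circ$, and that $\sum_h\mathbb E\|\eta_h\|_2^2\le\sigma^2$. Then
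$$\mathbb E\sum_{h=1}^H\Big(\sum_{t\in E_h}v_h(\alpha_t)-Lr_h^\top x_h^\circ\Big)\le\frac\sigma2,\qquad \mathbb E\max_h\|Q_h^-\|_\infty\le\frac{3\sigma}\lambda.$$

Taking $L=1$, the raw budgets, and optimistic models gives the baseline.

**Theorem 3.2.** There is an algorithm with loss $O\big(\sqrt{mT}/\lambda+\sqrt{KT\log(KmT)}\big)$.

## 4 Replicability in MABs with a Single Constraint

### 4.1 Algorithm

At the rates we aim for, the model can be learned in one initial phase. The next lemma holds for every $m$.

**Lemma 4.1.** Suppose that, for every known model and every horizon up to $T$, some $\rho/2$-replicable algorithm that observes only the budgets has loss at most $\mathcal L$. Then
$$\mathcal M_\rho(K,m,T)\le\mathcal L+O\big(m^{1/3}(KT/\rho)^{2/3}/\lambda\big).$$

Now let $m=1$ and let the model be known. The function $v$ is concave, nondecreasing and piecewise linear, with kinks only at costs of actions. On $[\lambda,1]$ it therefore has knots $\lambda=z_0<\dots<z_n=1$, where $n\le K$.

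For a width $W>0$, the *staircase* is the monotone curve in the $(Q,c)$-plane made of:

- the vertical segments $\{2jW\}\times[z_{j-1},z_j]$, for $j\in[n]$;
- the horizontal segments $[2jW,2(j+1)W]\times\{z_j\}$, for $j\in[n-1]$;
- the rays $(-\infty,2W]\times\{\lambda\}$ and $[2nW,\infty)\times\{1\}$.

The map $(Q,c)\mapsto Q+Lc$ is a bijection from the staircase onto $\mathbb R$.

**Algorithm 2 (Staircase pacing).** Set $L=\lceil(KT/\rho)^{2/3}\rceil$ and $W=600T/(\rho\sqrt L)$. If $L>T$, always idle. Otherwise, at the end of epoch $h$:

1. For each $\ell\ge0$ such that $2^\ell$ divides $h$, round the total budget of the last $2^\ell$ epochs with width $w_\ell=2^{-\ell/4}W/14$.
2. Let $\widehat P_h$ be the sum of the rounded totals in the binary decomposition of $\{1,\dots,h\}$.
3. Find the point $(\widehat Q_h,c_h)$ of the staircase with $\widehat Q_h+Lc_h=\widehat P_h-L\sum_{j<h}c_j$.
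4. Let $x_h^\circ$ be a feasible strategy attaining $v(c_h)$.

The horizontal segments are wider than the estimation error. An error can therefore move the allowance only within one linear piece of $v$, where it causes no loss.

**Theorem 4.2.** $\mathcal M_\rho(K,1,T)=O\big((KT/\rho)^{2/3}/\lambda\big)$.

### 4.2 Lower Bound

Both of our lower bounds draw the instance from the same hidden process. Fix integers $k\ge1$ and $H\le T$, and a number $q\in(0,1/2]$. Put $\varepsilon=1/(32k)$ and $L=\lfloor T/H\rfloor$. Divide time into $H$ epochs of length $L$ and a final, possibly empty, epoch $H+1$. These epochs belong to the instance, and the learner need not respect them.

Start from $Z_1=0$. Call epoch $h$ *active* if $h\le H$ and $|Z_h|<k$. For each epoch $h$:

1. Draw $U_h$ uniformly from $[-1,1]$ if the epoch is active, and set $U_h=0$ otherwise.
2. Set $s_h=1$ if $U_h>1/3$, $s_h=-1$ if $U_h<-1/3$, and $s_h=0$ otherwise.
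3. Set $Z_{h+1}=Z_h+s_h$ with probability $q$, and $Z_{h+1}=Z_h$ otherwise.

Define
$$\beta_h=\tfrac12+\varepsilon\big(4Z_h+\tfrac32+\tfrac32U_h\big)\in[\tfrac14,\tfrac34],\qquad M_h=Z_h+qs_h\in[-k,k].$$
In each round $t$ of epoch $h$, an independent coin $Y_t\sim\mathrm{Bernoulli}(\beta_h)$ determines the budget. Every realization of the hidden process is a fixed instance. Two executions share this realization and see independent coins.

**Definition 4.3.** A *hard family* consists of known deterministic rewards and costs, a rule $b_t=b(Y_t)$, and a map $\mu:[-k,k]\to\mathbb R_{\ge0}^m$, such that:

- Assumption 2.1 holds;
- every coordinate of $\mu$ is concave, and $\|\mu(\cdot)\|_1\le1$;
- $\mu(M_h)$ is optimal for the expected budget of each round of epoch $h$.

Fix a hard family and an algorithm with loss $\mathcal L$. Expectations now include the hidden process. The *total gap* is
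$$\Gamma=\sum_{h=1}^{H+1}\sum_{t\in E_h}\gamma_{\mu(M_h)}^\top x_t .$$
The first lemma says that saving budget cannot compensate for it.

**Lemma 4.4.** $\mathbb E\,\Gamma\le2\mathcal L$.

In an active epoch, let $\Gamma_h^\pm=\sum_{t\in E_h}\gamma_{\mu(Z_h\pm q)}^\top x_t$. The learner's *guess* is $+1$ if $\Gamma_h^+\le\Gamma_h^-$, and $-1$ otherwise. The epoch is a *mistake* if $s_h$ is the negative of the guess. A mistake contributes at least $(\Gamma_h^++\Gamma_h^-)/2$ to $\Gamma$.

**Lemma 4.5.** Suppose that the algorithm is $\rho$-replicable with $\rho\le1/2$, and that
$$H\ge48,\qquad qH\le k^2/4,\qquad H^3k^2\ge36\rho^2T. \tag{3}$$
Then the number $N$ of mistakes satisfies $\mathbb EN\ge H/36$.

Placing $32k+1$ actions on a suitable concave curve yields the following bound.

**Theorem 4.6.** There is an absolute constant $C$ such that, if $\rho\le1/2$, $\rho^2T\ge C$ and $K\ge33$, then
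$$\mathcal M_\rho(K,1,T)=\Omega\Big(\min\big\{(KT/\rho)^{2/3},\ T^{3/4}/\sqrt\rho\big\}\Big).$$

For constant $\lambda$ and $33\le K\le(\rho^2T)^{1/8}$, Theorems 4.2 and 4.6 match up to a constant factor.

## 5 Replicability in MABs with Multiple Constraints

### 5.1 Algorithm

For general $m$, we use Lemma 4.1 and run Algorithm 1 with a fixed model. The parameters and estimates are
$$L=\big\lceil\sqrt{m/\rho}\;T^{3/4}\big\rceil,\quad\sigma=9L,\quad w=\frac{6H\sqrt{mL}}\rho,\quad\widehat S_h=\mathrm{Round}_w\Big(\sum_{t\in E_h}b_t\Big). \tag{4}$$
The rounding is unbiased, so Lemma 3.1 charges only for its variance.

**Theorem 5.1.** $\mathcal M_\rho(K,m,T)=O\Big(\frac1\lambda\big(\sqrt{m/\rho}\;T^{3/4}+m^{1/3}(KT/\rho)^{2/3}\big)\Big)$. The second term is absent if the model is known.

In particular, for one constraint, constant $\lambda$ and a known model, the bound of Theorem 4.6 is tight for every $K\ge33$.

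### 5.2 Lower Bound

We use the hidden process with $q=1/4$ and with $k$ a power of two, so that $\varepsilon=2^{-J}$ for some $J\ge5$. The instance is a production line with $J$ levels.

There are goods $\mathsf A_j,\mathsf B_j$ for $0\le j<J$, and one final good, denoted by both $\mathsf A_J$ and $\mathsf B_J$. Each good is a constraint, so $m=2J+1$. Besides idling, there are three actions at each level $0\le j<J$:

| Action | Consumes | Produces | Utility $u(a)$ |
|---|---|---|---|
| pass $\mathsf A_j$ | one $\mathsf A_j$ | one $\mathsf A_{j+1}$ | $0$ |
| pass $\mathsf B_j$ | one $\mathsf B_j$ | one $\mathsf A_{j+1}$ | $0$ |
| merge at $j$ | $\frac12\mathsf A_j$ and $\frac12\mathsf B_j$ | one $\mathsf B_{j+1}$ | $4^{-j-1}$ |

Let $n(a)\in[-1,1]^m$ be consumption minus production. Let $f(Y)\in[-1,1]^m$ have entries $1-Y$ at $\mathsf A_0$, $Y$ at $\mathsf B_0$, $-1$ at the final good, and zero elsewhere. With $\kappa=1/(8m)$, the non-idle actions and the budgets are
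$$r(a)=\tfrac12+\kappa u(a),\qquad g(a)=\tfrac12\big(\mathbf 1+n(a)\big),\qquad b_t=\tfrac12\big(\mathbf 1+f(Y_t)/J\big). \tag{5}$$

We now define the prices. For $y\in[0,1]$, let $d_j(y)$ and $e_j(y)$ be the distances from $y$ to the even and the odd multiples of $2^{-j}$, respectively. For $j<J$, set
$$p_{\mathsf A_j}(y)=1-y^2+d_j(y)^2,\qquad p_{\mathsf B_j}(y)=1-y^2+e_j(y)^2 .$$
The final good has $p_{\mathsf A_J}(y)=1-y^2+\varepsilon^2/4$. Finally, let
$$\mu(M)=2\kappa\,p(y(M)),\qquad y(M)=\tfrac12+\varepsilon\big(4M+\tfrac32\big). \tag{6}$$
The common term $1-y^2$ makes every price concave. It does not change the gaps of non-idle actions, since each of them conserves the total amount of goods.

**Lemma 5.2.** Equations (5) and (6) define a hard family. At every price $\mu(M_h)$, the idle action has gap at least $1/4$. In every active epoch, each pass action $a$ at level $J-2$ or $J-1$ satisfies
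$$\gamma_{\mu(Z_h+q)}(a)+\gamma_{\mu(Z_h-q)}(a)\ge2\kappa\varepsilon^2 .$$

A learner that avoids these four actions cannot deliver the final good, and this gives our main lower bound.

**Theorem 5.3.** There is an absolute constant $C$ such that, if $\rho\le1/2$, $\rho^2T\ge C$ and $K,m\ge\log_2T$, then
$$\mathcal M_\rho(K,m,T)=\Omega\left(\frac{T^{3/4}}{\sqrt\rho\,\log^2T}\right).$$

Theorems 4.2, 4.6, 5.1 and 5.3 together identify the optimal exponents.

**Corollary 5.4.** Fix $\lambda$ and $\rho\le1/2$. The smallest $\theta$ for which $\mathcal M_\rho(K,m,T)\le\mathrm{poly}(K,m,\log T)\,T^\theta$ holds for all $K,m,T$ is $3/4$. If $m$ is restricted to one, it is $2/3$.

Without replicability, Theorem 3.2 gives $\theta=1/2$ in both cases.

## A Proofs Omitted from Section 2

**Proof of Lemma 2.3.** By scaling, it suffices to construct the map for $w=1$. Let $\phi(z)=\prod_i\cos(\pi z_i/2)$ on $[-1,1]^d$ and $\phi=0$ elsewhere. Write $\phi_y=\phi(\cdot-y)$. Then $\|\phi\|_2=1$, and the derivative along any vector $u$ satisfies $\|\partial_u\phi\|_2=\frac\pi2\|u\|_2$.

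Take a unit-rate Poisson process on $\mathbb R^d\times[0,1]\times[0,\infty)$, viewing the last coordinate as time. Output the location $z$ of the earliest point $(z,\ell,\tau)$ with $\ell<\phi_y(z)^2$. The output has density $\phi_y^2$, which proves the first property.

The outputs for $y$ and $y'$ agree if the earliest point lying under either graph lies under both. They therefore differ with probability at most
$$\|\phi_y^2-\phi_{y'}^2\|_1\le2\|\phi_y-\phi_{y'}\|_2\le\pi\|y-y'\|_2 .$$
For the sums in the statement, $\mathbb E\|y-y'\|_2\le\sqrt{dn/2}$. The second property follows from $\pi/\sqrt2<3$. ∎

## B Proofs Omitted from Section 3

**Proof of Lemma 3.1.** Let $\mu_h=\widehat Q_h^-/\sigma$. By first-order optimality, $x_h^\circ$ maximizes $(r_h-G_h^\top\mu_h)^\top x$ over $\Delta_K$. Applying (1) to the model $(r_h,G_h)$ gives
$$\sum_{t\in E_h}v_h(\alpha_t)-Lr_h^\top x_h^\circ\le\mu_h^\top(S_h-Lc_h)=\mu_h^\top(\widehat Q_h-\widehat Q_{h-1})-\mu_h^\top\eta_h .$$
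Since $\mu_h^\top\widehat Q_h=-\sigma\|\mu_h\|_2^2$ and $-\widehat Q_{h-1}\le\sigma\mu_{h-1}$,
$$\mu_h^\top(\widehat Q_h-\widehat Q_{h-1})\le\sigma\mu_h^\top(\mu_{h-1}-\mu_h)=\tfrac\sigma2\big(\|\mu_{h-1}\|_2^2-\|\mu_h\|_2^2-\|\mu_h-\mu_{h-1}\|_2^2\big).$$
Young's inequality gives
$$-\mu_h^\top\eta_h\le-\mu_{h-1}^\top\eta_h+\tfrac\sigma2\|\mu_h-\mu_{h-1}\|_2^2+\tfrac1{2\sigma}\|\eta_h\|_2^2 .$$
Add these inequalities and sum over $h$. Since $\mu_0=0$ and $\mathbb E[\mu_{h-1}^\top\eta_h]=0$, the first claim follows.

For the second claim, let $\eta^*=\max_h\|\widehat Q_h-Q_h\|_2$. The process $\widehat Q_h-Q_h=\sum_{j\le h}\eta_j$ is a martingale, so $\mathbb E\eta^*\le2\sigma$ by Doob's inequality. Comparing $x_h^\circ$ with the idle action shows that $\mu_h^\top c_h\le1$.

Suppose that $Q_{h,i}<-\sigma/\lambda-\eta^*$ for some $i$, and take the first such $h$. Then $\mu_{h,i}>1/\lambda$, so $c_{h,i}<\lambda$. As $S_{h,i}\ge L\lambda$, this implies $Q_{h,i}>Q_{h-1,i}$, contradicting the choice of $h$. Hence $\mathbb E\max_h\|Q_h^-\|_\infty\le\sigma/\lambda+2\sigma$. ∎

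**Proof of Theorem 3.2.** Run Algorithm 1 with $L=1$, $\widehat S_h=b_h$ and $\sigma=\sqrt{mT}$. Let $\ell=\ln(2K(m+1)T)$ and $\zeta_h(a)=\sqrt{\ell/\max\{1,N_h(a)\}}$, where $N_h(a)$ counts the pulls of $a$ through round $h$. Form $(r_h,G_h)$ by adding $\zeta_h$ to the empirical rewards, subtracting it from the empirical costs, and clipping to $[0,1]$. Empty averages are zero. Lemma 3.1 applies.

By Hoeffding's inequality, with probability at least $1-1/T$ all empirical means are within $\zeta_h$ of the true means at all times. On this event $v\le v_h$, and the entries of the two models at action $a$ differ by at most $2\zeta_h(a)$. Moreover,
$$\mathbb E\sum_{h<T}\zeta_h^\top x_h^\circ=\mathbb E\sum_{h<T}\zeta_h(a_{h+1})\le\mathbb E\sum_a2\sqrt{\ell N_T(a)}\le2\sqrt{\ell KT}.$$
Replacing the optimistic models by the true one therefore adds $O(\sqrt{\ell KT})$ to both bounds of Lemma 3.1. The failure event and the one-round delay add $O(1)$. ∎

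## C Proofs Omitted from Section 4

**Proof of Lemma 4.1.** We may assume $K\le T$. Let $n=\lceil(mT^2/(K\rho^2))^{1/3}\rceil$, so that $Kn\le2m^{1/3}(KT/\rho)^{2/3}$. If $Kn\ge T$, always idle.

Otherwise, pull each action $n$ times. This gives $n$ independent vectors in $[0,1]^d$, where $d=K(m+1)$. Round their sum with width $6\sqrt{dn}/\rho$, divide by $n$, clip to $[0,1]$, and set the entries of the idle action to zero. By Lemma 2.3, two executions obtain the same model with probability at least $1-\rho/2$. Its largest entrywise error $\delta$ satisfies $\mathbb E\delta\le7\sqrt{d/n}/\rho$. Run the assumed algorithm with this model on the remaining rounds. The combined algorithm is $\rho$-replicable.

Let $\widehat v$ be the value function of the estimated model, and let $\alpha\ge\lambda\mathbf 1$. Mix a strategy attaining $v(\alpha)$ with the idle action, giving the former weight $\lambda/(\lambda+\delta)$. The mixture is feasible for $\alpha$ in the estimated model, so $\widehat v(\alpha)\ge v(\alpha)-\delta-\delta/\lambda$. Both regret and violation thus increase by at most $Kn+3T\delta/\lambda$. Taking expectations and substituting $n$ proves the claim. ∎

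**Proof of Theorem 4.2.** By Lemma 4.1, it suffices to analyze Algorithm 2 with a known model and $L\le T$.

*Replicability.* There are at most $H/2^\ell$ roundings at level $\ell$, and $\sum_{\ell\ge0}2^{-\ell/4}<7$. Two executions therefore differ with probability at most
$$\sum_{\ell\ge0}\frac H{2^\ell}\cdot\frac{3\sqrt{2^\ell L}}{w_\ell}\le\frac{294\,H\sqrt L}W\le\frac\rho2 .$$

*Accuracy.* Each $\widehat P_h$ uses at most one total per level, so its rounding error is less than $W/2$. By Kolmogorov's inequality, $\max_t|\sum_{\tau\le t}(b_\tau-\alpha_\tau)|<W/2$ except with probability $T/W^2$. The exceptional event adds at most $T^2/W^2\le L$ to the loss. Outside it, $|\widehat Q_h-Q_h|<W$ for all $h$, which we now assume.

*Violation.* If $Q_h<0$, then $\widehat Q_h<2W$, so $c_h=\lambda$ and $Q_h\ge Q_{h-1}$. If $Q_h>(2n+1)W$, then $\widehat Q_h>2nW$, so $c_h=1$ and $Q_h\le Q_{h-1}$. By induction, $0\le Q_h\le(2n+1)W$ for all $h$. Thus $V_T=0$ by (2).

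*Regret.* Let $\nu_j$ be the slope of $v$ on $[z_{j-1},z_j]$. Concavity of $v$ on $[0,1]$ gives $1/\lambda\ge\nu_1\ge\dots\ge\nu_n\ge0$. Let $j(Q)\in[n]$ minimize $|Q-2jW|$, and put $\nu(Q)=\nu_{j(Q)}$. This function is nonincreasing.

We claim that $c_h\in[z_{j-1},z_j]$ for $j=j(Q_h)$. If $c_h<z_{j-1}$, then $j\ge2$ and $\widehat Q_h\le2(j-1)W$. But $Q_h\ge(2j-1)W$, contradicting accuracy. The case $c_h>z_j$ is symmetric.

Hence $\nu(Q_h)$ is a supergradient of $v$ at $c_h$, and
$$\sum_{t\in E_h}v(\alpha_t)-Lv(c_h)\le\nu(Q_h)(Q_h-Q_{h-1})\le\int_{Q_{h-1}}^{Q_h}\nu(Q)\,dQ .$$
The integrals telescope to at most $(2K+1)W/\lambda$. Since $KW\le600L$, inequality (2) gives $R_T=O(L/\lambda)$. ∎

**Proof of Lemma 4.4.** Let $\mathcal H_h$ be generated by $Z_1,U_1,\dots,Z_h,U_h$. Given $\mathcal H_h$ and $Z_{h+1}$, the sign $s_{h+1}$ has mean zero. Therefore
$$\mathbb E[M_{h+1}\mid\mathcal H_h]=\mathbb E[Z_{h+1}\mid\mathcal H_h]=M_h .$$
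Write $\mu_h=\mu(M_h)$ for $h\le H+1$, and set $\mu_{H+2}=0$. By Jensen's inequality and nonnegativity of the prices,
$$D_h:=\mu_h-\mathbb E[\mu_{h+1}\mid\mathcal H_h]\ge0,\qquad\mathbb E\sum_{h=1}^{H+1}\|D_h\|_1=\mathbb E\|\mu_1\|_1\le1 .$$

Let $B_h=\sum(\alpha_t-Gx_t)$, summed over all rounds through epoch $h$. Then $B_h\ge-V_T\mathbf 1$. Optimality of the prices and summation by parts give
$$R_T=\Gamma+\sum_{h=1}^{H+1}\mu_h^\top(B_h-B_{h-1})=\Gamma+\sum_{h=1}^{H+1}B_h^\top(\mu_h-\mu_{h+1}).$$
Given $\mathcal H_h$, the vector $B_h$ is independent of the future of the hidden process. Consequently,
$$\mathbb ER_T=\mathbb E\Gamma+\mathbb E\sum_hB_h^\top D_h\ge\mathbb E\Gamma-\mathbb E\Big[V_T\sum_h\|D_h\|_1\Big].$$
Conditioning on the whole hidden process fixes the instance and every $D_h$. The conditional mean of $V_T$ is then at most $\mathcal L$, so the last expectation is at most $\mathcal L$. Since $\mathbb ER_T\le\mathcal L$, the claim follows. ∎

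**Proof of Lemma 4.5.** Consider two executions, and count the mistakes of the first. Let $\mathcal G_h$ be generated by the seed, $\mathcal H_{h-1}$, $Z_h$, and the coins of both executions before epoch $h$. Let $\mathcal A_h\in\mathcal G_h$ be the event that epoch $h$ is active and the executions played identically before it.

The process $Z_h$ is a stopped symmetric lazy walk, with $\mathbb EZ_h^2\le\frac23qH\le k^2/6$. Hence $\mathbb P(\mathcal A_h)\ge1-\frac16-\rho\ge\frac13$ for $h\le H$.

Condition on $\mathcal G_h$ and suppose that $\mathcal A_h$ holds. The guess of each execution is now a fixed function of its $L$ fresh coins. Let $\varphi(u)$ be the probability that the first execution guesses $+1$ when $U_h=u$.

For any event determined by $L$ independent $\mathrm{Bernoulli}(\beta)$ coins, the derivative of its probability is its covariance with their sum, divided by $\beta(1-\beta)$. By Cauchy–Schwarz, this is at most $\frac12\sqrt{L/(\beta(1-\beta))}$ in absolute value. Since $\beta_h\in[1/4,3/4]$, the function $\varphi$ is $\Lambda$-Lipschitz with $\Lambda=\max\{1,2\varepsilon\sqrt L\}$. There are two cases.

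- *The function $\varphi$ never equals $1/2$.* Then the same guess has probability above $1/2$ for every $u$. The sign $s_h$ is its negative with probability $1/3$, so a mistake has probability at least $1/6$.
- *We have $\varphi(u_0)=1/2$ for some $u_0$.* Given $U_h=u$, the two guesses are independent. They thus differ with probability at least $\min\{\varphi(u),1-\varphi(u)\}\ge\frac12-\Lambda|u-u_0|$. Integrate with density $1/2$ over an interval of length $1/(2\Lambda)$ in $[-1,1]$ that has $u_0$ as an endpoint. The guesses differ with probability at least $1/(16\Lambda)$.

Different guesses require different strategies. In both cases, on $\mathcal A_h$,
$$6\,\mathbb P(\text{mistake in }h\mid\mathcal G_h)+16\Lambda\,\mathbb P(\text{first disagreement in }h\mid\mathcal G_h)\ge1 .$$
The first-disagreement events are disjoint and have total probability at most $\rho$. Summing over $h$ gives $6\,\mathbb EN+16\Lambda\rho\ge H/3$. Finally, (3) gives
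$$96\Lambda\rho\le\max\big\{48,\ 6\rho\sqrt{T/H}/k\big\}\le H,$$
so $\mathbb EN\ge H/36$. ∎

**Proof of Theorem 4.6.** Set
$$k=\min\Big\{\Big\lfloor\frac{K-1}{32}\Big\rfloor,\big\lfloor(\rho^2T)^{1/8}\big\rfloor\Big\},\qquad H=\big\lceil48(\rho^2T/k^2)^{1/3}\big\rceil,\qquad q=\frac{k^2}{4H}.$$
Then $H\ge48k^2$, $q\le1/2$, and (3) holds. Also $H\le T$ when $C$ is large.

Partition $[0,1]$ into the cells $\frac12+\varepsilon[4z+i,4z+i+1]$, for integers $-4k\le z<4k$ and $i\in\{0,1,2,3\}$. Label the four cells of each $z$, from left to right, by
$$z-q,\qquad z,\qquad z+q,\qquad z+\tfrac12 .$$
The labels are nondecreasing along $[0,1]$, and $\beta_h$ lies in a cell labeled $M_h$.

Let $\mu(M)=\frac12-\varepsilon M$. Let $F$ be the continuous function with $F(0)=0$ and slope $\mu(M)$ on each cell labeled $M$. All slopes lie in $(0,1)$, so $F$ is increasing and concave, with values in $[0,1]$.

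For $j=0,\dots,32k$, create an action with cost $j\varepsilon$ and reward $F(j\varepsilon)$. Action $0$ is idle. Let $b_t=Y_t$. Then $v=F$, and the slope of a cell is an optimal price for every point of that cell. This is therefore a hard family.

In an active epoch, put $\nu=\mu(Z_h)$, so that $\mu(Z_h\pm q)=\nu\mp\varepsilon q$. The actions at both ends of the cell labeled $Z_h$ attain $\psi(\nu)$, and their costs differ by $\varepsilon$. Use the costlier one at price $\nu-\varepsilon q$ and the cheaper one at price $\nu+\varepsilon q$. This gives
$$\psi(\nu-\varepsilon q)+\psi(\nu+\varepsilon q)-2\psi(\nu)\ge q\varepsilon^2 .$$
For any action $a$, the sum $\gamma_{\nu-\varepsilon q}(a)+\gamma_{\nu+\varepsilon q}(a)$ equals the left side plus $2\gamma_\nu(a)$. Hence $\Gamma_h^++\Gamma_h^-\ge Lq\varepsilon^2$. Lemmas 4.4 and 4.5 now give
$$2\mathcal L\ge\mathbb E\Gamma\ge\frac H{36}\cdot\frac{Lq\varepsilon^2}2=\frac L{72\cdot4096}.$$
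Since $L\ge T/(2H)=\Omega((kT/\rho)^{2/3})$, substituting $k$ proves the theorem. ∎

## D Proofs Omitted from Section 5

**Proof of Theorem 5.1.** Let the model be known. If $L>T$, always idle. Otherwise, use the parameters in (4). By Lemma 2.3, two executions differ with probability at most $3H\sqrt{mL}/w=\rho/2$. The errors $\eta_h$ are independent and centered, and
$$\sum_h\mathbb E\|\eta_h\|_2^2\le Hm(w^2+L)\le2Hmw^2\le\frac{72\,m^2T^3}{\rho^2L^2}\le72L^2\le\sigma^2 .$$
Lemma 3.1 and (2) bound the loss by $O(L/\lambda)$. Lemma 4.1 handles an unknown model. ∎

**Proof of Lemma 5.2.** Rewards, costs and budgets lie in $[0,1]$, and all budgets are at least $1/4$. Thus Assumption 2.1 holds.

*Concavity.* For any closed set $\mathcal S\subseteq\mathbb R$, the function $\operatorname{dist}(y,\mathcal S)^2-y^2=\min_{z\in\mathcal S}(z^2-2zy)$ is concave. Every coordinate of $p$ is therefore concave, and it takes values in $[0,2]$. It follows that $\mu$ has concave nonnegative coordinates and $\|\mu\|_1\le1/2$.

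*Gaps.* By definition, $d_0(y)=y$, $e_0(y)=1-y$, and
$$d_j+e_j=2^{-j},\qquad d_{j+1}=\min\{d_j,e_j\},\qquad e_{j+1}=\tfrac12|d_j-e_j|. \tag{7}$$
In particular, $\frac12(d_j^2+e_j^2)=4^{-j-1}+e_{j+1}^2$.

Let $y$ be the midpoint of a cell of the grid $\varepsilon\mathbb Z$, as is the case for $y(M_h)$ and $y(Z_h\pm q)$. Then $d_J(y)=e_J(y)=\varepsilon/2$, so the formulas for $p_{\mathsf A_j}$ and $p_{\mathsf B_j}$ both give the price of the final good at $j=J$. By (7),
$$p(y)^\top n(a)-u(a)=\begin{cases}(d_j^2-e_j^2)^+&\text{for pass }\mathsf A_j,\\ (e_j^2-d_j^2)^+&\text{for pass }\mathsf B_j,\\ 0&\text{for merge at }j.\end{cases} \tag{8}$$
At the price $\mu=2\kappa p(y)$, each non-idle action satisfies
$$r(a)-\mu^\top g(a)=\tfrac12-\kappa\|p(y)\|_1-\kappa\big(p(y)^\top n(a)-u(a)\big).$$
Hence $\psi(\mu)=\frac12-\kappa\|p(y)\|_1\ge\frac14$, and this is the gap of the idle action. The other gaps are $\kappa$ times the values in (8).

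*Optimality.* The point $y=y(M_h)$ is the midpoint of a cell containing $\beta_h$. Evaluate $d_j$ and $e_j$ at $\beta_h$, and give the actions at level $j$ the weights
$$2^j(e_j-d_j)^+\ \ (\text{pass }\mathsf A_j),\qquad2^j(d_j-e_j)^+\ \ (\text{pass }\mathsf B_j),\qquad2^{j+1}\min\{d_j,e_j\}\ \ (\text{merge}).$$
By (7), these weights sum to one. They consume $2^je_j$ units of $\mathsf A_j$ and $2^jd_j$ units of $\mathsf B_j$. They produce $2^{j+1}e_{j+1}$ units of $\mathsf A_{j+1}$ and $2^{j+1}d_{j+1}$ units of $\mathsf B_{j+1}$. Over all levels, the net consumption is therefore $f(\beta_h)$. Dividing the weights by $J$ gives a strategy that meets the expected budget with equality.

The sign of $d_j-e_j$ changes exactly at the odd multiples of $2^{-j-1}$. For $j<J$ these points lie in $\varepsilon\mathbb Z$, so the sign is constant inside each cell. By (8), our strategy uses only actions with zero gap at $\mu(M_h)$. Equality thus holds in (1), and the family is hard.

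*The last two levels.* We have $y(Z_h-q)=\frac12+\varepsilon(4Z_h+\frac12)$ and $y(Z_h+q)=\frac12+\varepsilon(4Z_h+\frac52)$, and $\frac12$ is a multiple of $4\varepsilon$. Between these two points lie exactly one odd multiple of $\varepsilon$ and exactly one odd multiple of $2\varepsilon$. So for $j\in\{J-2,J-1\}$, the difference $d_j-e_j$ has opposite signs at the two points. At either point,
$$|d_j^2-e_j^2|=2^{-j}\cdot2e_{j+1}\ge2\varepsilon\cdot\varepsilon .$$
By (8), each pass action at these levels has gap at least $2\kappa\varepsilon^2$ at one of the two prices. ∎

**Proof of Theorem 5.3.** Let $k$ be the smallest power of two with $k\ge2(\rho^2T)^{1/8}$, and set $H=k^2$ and $q=1/4$. When $C$ is large, (3) holds and $H\le T$. Moreover $J\le7+\frac18\log_2T$, so the $3J+1$ actions and $2J+1$ constraints both number at most $\log_2T$. By monotonicity of $\mathcal M_\rho$, it suffices to consider the family (5), with $m=2J+1$.

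*The production line is nearly balanced.* Let $I_t=\sum_{\tau\le t}x_\tau(\text{idle})$, and define the imbalance
$$\Xi_t=\sum_{\tau\le t}\Big(\sum_{a\ne\text{idle}}x_\tau(a)\,n(a)-\frac{f(\beta_{h(\tau)})}J\Big),$$
where $h(\tau)$ is the epoch of round $\tau$. By (5),
$$\Xi_t=2\sum_{\tau\le t}(Gx_\tau-\alpha_\tau)+I_t\mathbf 1 .$$
Every coordinate of $\Xi_t$ is therefore at most $B:=2V_T+I_T$. The coordinates sum to zero, so each is at least $-(m-1)B$. Consequently, each coordinate increases by at most $mB$ over any epoch.

The idle action has gap at least $1/4$, so $I_T\le4\Gamma$. Lemma 4.4 then gives $\mathbb EB\le10\mathcal L$.

*The last two levels need pass actions.* Fix an active epoch $h$. Let $X_j^{\rm pass}$ and $X_j^{\rm merge}$ be the total weights placed in this epoch on the pass actions and on the merge action of level $j$. The imbalance bounds for the final good and for $\mathsf A_{J-1}$ give
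$$\frac LJ-X_{J-1}^{\rm pass}-X_{J-1}^{\rm merge}\le mB,\qquad\frac12X_{J-1}^{\rm merge}-X_{J-2}^{\rm pass}\le mB .$$
Hence $2(X_{J-2}^{\rm pass}+X_{J-1}^{\rm pass})\ge L/J-3mB$. By Lemma 5.2,
$$\Gamma_h^++\Gamma_h^-\ge\kappa\varepsilon^2\Big(\frac LJ-3mB\Big).$$

*Conclusion.* Summing over the $N\le H$ mistakes gives
$$\Gamma\ge\frac{\kappa\varepsilon^2}2\Big(\frac{NL}J-3mHB\Big).$$
Take expectations and apply Lemmas 4.4 and 4.5. Since $H\varepsilon^2=2^{-10}$ and $\kappa m=1/8$,
$$2\mathcal L\ge2^{-11}\Big(\frac{\kappa L}{36J}-\frac{30}8\mathcal L\Big).$$
Thus $\mathcal L=\Omega(L/J^2)$. Finally, $k<4(\rho^2T)^{1/8}$ gives $L\ge T/(2k^2)\ge T^{3/4}/(32\sqrt\rho)$, and $J=O(\log T)$. ∎
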